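# Refundable Authority: Whether a Quota Increase Preserves Clients at Every Budget Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's permissions often carry quotas, and services hand quota back when a call fails or a lease ends. For ordered first-fit permissions without refunds, Shivakumar, Priya and Gao proved that raising a quota keeps every admitted client. We determine what becomes of this guarantee when any outstanding call may be refunded.

Let the quotas depend linearly on one budget $N$, written in binary. We prove that the sets of budgets at which a quota increase can preserve all clients are exactly the sets in nondeterministic linear space. Every such set occurs with one ledger, quotas $1$ and $N$, and at most three effects per call. The revision can be chosen to raise one quota from one to two, or to double every quota. It is therefore undecidable whether such a revision preserves clients at every budget.

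At fixed quotas, checking one increase is PSPACE-complete, already for single-effect calls under a user ledger and an application ledger. Among finite-quota rewrite rules, those valid in every context are generated by splitting, merging and swapping disjoint grants. Finally, no online allocator that depends only on the current policy and client, and rejects only when all matching grants are full, makes every quota increase preserve clients.

## 1 Introduction

Raising a quota looks like the most harmless change to an agent's permissions. Shivakumar, Priya and Gao [1] justify this view for Agenra, a policy language that charges each effect to the first matching grant with capacity left. They prove that quota increases, appended grants and swaps of independent grants *preserve clients*: the new policy admits every call sequence that the old one admitted.

Their monitor never returns a charge. Two of the systems they study do. Dyad refunds failed messages, and FlexNet takes back leased licenses. Both behaviors are explicitly left outside their model, as are overlapping calls.

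Refunds change the answer. Take three quota-one grants for $\{A\}$, $\{A,B,C\}$ and $\{B\}$, in that order. A client calls A, A and B, which use one grant each. The second A then fails and is refunded, so a later C succeeds. Now raise the first quota to two. Both A calls use the first grant, and B takes the second. The refund frees a grant that C cannot use, and C is rejected.

One might hope to repair the rule with a side condition. We show that no computable condition identifies the increases that preserve clients at every value of a shared budget $N$. The dependence on $N$ can be any property decidable in nondeterministic linear space. For example, there is a fixed policy in which doubling all quotas preserves clients exactly when $N$ is prime.

The difficulty is that a ledger is only a list of sets and numbers, with no program counter. A client may refund anything at any time, and may fill a grant that a call tests simply by repeating that call. Overflow moves only forward through the list, whereas a loop must also pass information backward. We store each number as a difference between the loads of two grants. The calls that copy this number back and forth can lose it but cannot increase it.

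We make three contributions:

1. An exact characterization of the budgets at which a revision preserves clients, already attained by quota increases with three effects per call (Section 5).
2. PSPACE-completeness of checking one increase, for single-effect calls and two ledgers (Section 4).
3. A complete set of context-independent rules for finite quotas, and an obstruction that applies beyond first-fit (Section 3).

**Table 1.** The effect of refunds on first-fit allocation. Calls have a bounded number of effects, and quotas are linear in $N$.

| Question | Without refunds | With refunds |
|---|---|---|
| Does a given quota increase preserve clients? | Always [1] | PSPACE-complete |
| At which budgets does a quota increase preserve them? | All [1] | Exactly the NSPACE($n$) sets |
| At which budgets does an arbitrary revision preserve them? | An ultimately periodic set | Exactly the NSPACE($n$) sets |
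| Does a revision preserve them at every budget? | Decidable | $\Pi^0_1$-complete |

## 2 System and Execution Model

We use the task contracts of [1] with constant resources and add one kind of event, the refund. Labels, resolvers, history rules and approvals play no part.

**Grants and calls.** Fix a finite set $E$ of *effects*. A *grant* $(S,q)$ matches the effects in $S\subseteq E$ and has quota $q\in\mathbb N\cup\{\infty\}$. Two grants *overlap* if their sets intersect. A *ledger* is a finite list of grants. A *call* is a nonempty list of effects, and the application declares finitely many calls.

**Charging and refunding.** A *client* is a finite sequence of events. Each event issues a declared call or refunds an *outstanding* call, meaning one issued earlier and not yet refunded.

The *load* of a grant starts at zero, and the grant is *full* when its load equals its quota. An issued call charges its effects in order. Each effect takes one unit of the first matching grant that is not full. If there is none, the client is rejected. A call *holds* the units it took, and its refund returns exactly those units.

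A call that is never refunded consumes authority permanently, as in [1]. A refund need not immediately follow its call. This models both leases and failures of overlapping calls.

**Preservation.** A *contract* has a user ledger and an application ledger, and admits a client when both do. A single ledger is the case of an unrestricted application ceiling. A revision from $P$ to $P'$ *preserves clients*, written $P\preceq P'$, if $P'$ admits every client that $P$ admits. Otherwise some client is *lost*.

**Routes.** The *route* of an effect lists its matching grants in ledger order. The effect *passes* a grant on its route if it is charged to a later one. Every passed grant is full at that moment. We describe ledgers by their order, quotas and routes, and write $\langle g_1,\dots,g_k\rangle$ for a fresh effect with that route.

## 3 Which Revision Rules Survive Refunds

### 3.1 Rules That Remain Valid

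Swapping adjacent disjoint grants changes no route. *Splitting* $(S,q+q')$ into adjacent grants $(S,q),(S,q')$ changes no admission, because the pair accepts a matching effect exactly when its total load is below $q+q'$. Grants with an empty set or quota zero can be deleted. Appending grants preserves clients, because an admitted client never reaches them.

Some quota increases also survive. The next argument is an instance of the inclusion property of stack algorithms [5].

**Proposition 3.1 (One level of overflow).** *Suppose that every later grant overlapping $g$ overlaps no grant after itself. Then raising the quota of $g$ preserves clients.*

*Proof.* Split the new grant into the old $g$ followed by an extra grant $g^+$. Let $J$ be the set of later old grants that overlap $g$. Each member of $J$ is last on every route that contains it.

We show by induction that each effect of an admitted client receives its old charge, except that a charge to $J$ may move to $g^+$. By the induction hypothesis, old grants outside $J$ have their old loads, and grants in $J$ have no larger loads. An effect previously charged outside $J$ passed neither $g$ nor a member of $J$, so its charge is unchanged. An effect previously charged to $j\in J$ passes the same old grants and stops at $g^+$ or $j$. ∎

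This covers a single counter, or two overlapping pools with no third behind them.

### 3.2 Independent Swaps Are Complete

A rewrite rule $P\to P'$ between ledgers is *valid in every context* if $UPV\preceq UP'V$ for all ledgers $U,V$ and all declared calls. The context may use additional effects. The *unit expansion* of a finite-quota ledger replaces each $(S,q)$ by $q$ copies of $(S,1)$ and drops empty sets. Let $L(P)\subseteq E^*$ be the set of refund-free sequences of single effects that $P$ admits.

**Theorem 3.2 (Completeness of independent swaps).** *For finite-quota ledgers $P,P'$, the following are equivalent.*

1. *The rule $P\to P'$ is valid in every context.*
2. *$L(P)=L(P')$.*
3. *The unit expansions of $P$ and $P'$ differ by swaps of adjacent disjoint grants.*

*Proof.* Section 3.1 gives (3)⇒(1).

Assume (1). The empty context gives $L(P)\subseteq L(P')$. Suppose the inclusion is strict, and let $wa$ be a shortest word in $L(P')\setminus L(P)$. Take fresh effects $b,c$ and let $V=[(\{a,b,c\},1),(\{b\},1)]$. Consider the client that issues $wab$, refunds that last $a$, and issues $c$.

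Under $PV$, the effects $a$ and $b$ take the two grants of $V$, and the refund makes room for $c$. Under $P'V$, the effect $a$ stays in $P'$, so $b$ takes the first grant of $V$ and $c$ is rejected. This contradiction proves (2).

Assume (2), and let both ledgers be unit expansions. For $F\subseteq E$, a word of $L(P)\cap F^*$ that cannot be extended within $F$ has used exactly the grants meeting $F$. Thus $L(P)$ determines the number of grants meeting each $F$, and so the number contained in each $E\setminus F$. By Möbius inversion, it determines the multiset of grant sets.

Induct on the common length of the ledgers. Let $S$ be the first set of $P$, and let $a\in S$. Deleting the first grant that matches $a$ from either ledger leaves a ledger with language $\{w:aw\in L(P)\}$. The remaining multisets are equal, so the first grant of $P'$ that matches $a$ has set $S$.

This holds for every $a\in S$. Hence all grants before the first copy of $S$ in $P'$ are disjoint from $S$. Swap that copy to the front and apply the induction hypothesis to the two tails, which have equal languages. ∎

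The equivalence of (2) and (3) does not involve refunds. It shows that the swap rule of [1], together with splitting and merging, accounts for every equivalence of finite-quota ledgers on single-effect clients.

### 3.3 Changing the Allocator

An *allocator* gives, for each quota vector, an online rule for choosing a matching grant that is not full. The rule may be randomized and may depend on the client's history. It rejects only when no such grant exists, and it never moves a charge. Call it *monotone* if raising a quota never lowers the probability that a client is admitted.

**Proposition 3.3 (No monotone allocator).** *There are four grants on which no allocator is monotone, even for single-effect calls and quotas in $\{0,1\}$.*

*Proof.* Let the effect $e_I$ match the grants in $I\subseteq\{1,2,3,4\}$. Issue $e_{12},e_{34},e_{24}$ under quotas $(1,1,1,1)$. After renaming grants within the two pairs, we may assume that the first two calls take grants 1 and 3 with positive probability. Suppose the allocator is monotone.

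Let $p$ and $p'$ be the probabilities that the second call takes grant 3 under $(1,1,1,1)$ and $(0,1,1,1)$. The client $e_{12}e_{34}e_3$ is admitted with probabilities $1-p$ and $1-p'$, so $p'\ge p$.

Now issue $e_{12}e_{34}e_{24}$, refund the first call and issue $e_2$. Under $(0,1,1,1)$ this client is admitted with probability $p'$. Under $(1,1,1,1)$ it is admitted only if the third call takes grant 4, which requires the second to take grant 3. Since $p'\ge p$, the third call almost surely takes grant 4 whenever the second takes grant 3.

Repeat the argument with quotas $(1,1,0,1)$. Use the client $e_{12}e_1$, and the client that issues the three calls, refunds the second and issues $e_4$. It shows that the third call almost surely takes grant 2 whenever the first takes grant 1. The two conclusions conflict on an event of positive probability. ∎

## 4 Checking One Revision

The finite simulations of [1] list related pairs of ledger states. With refunds, no complete certificate format can be both short and efficiently checkable unless NP equals PSPACE.

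**Theorem 4.1 (Fixed quotas).** *For binary quotas and any fixed positive bound on the effects per call, client preservation between contracts is PSPACE-complete. It is hard even when all calls have one effect, all old quotas are one, and the revision raises one user quota to two. For such contracts with $g$ grants, a shortest lost client can have length $2^{\Omega(\sqrt g)}$.*

*Proof.* **Membership.** The *footprint* of an outstanding call records the grants it holds in the old and new ledgers. There are polynomially many footprints. Ignore those that use only unlimited grants, and store the number of outstanding calls with each other footprint. Each number is at most a finite quota. A nondeterministic machine can therefore guess a lost client one event at a time in polynomial space. Savitch's theorem [14] gives membership.

**Facts and rules.** We reduce from the truth of $Q_nx_n\cdots Q_1x_1\,\varphi$ with $\varphi$ in conjunctive normal form, which is PSPACE-complete [15]. The *facts* are the literals, the clauses, $G_0=\varphi$, and, for $1\le i\le n$,
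$$T_i=G_{i-1}[x_i:=1],\qquad F_i=G_{i-1}[x_i:=0],\qquad G_i=Q_ix_i\,G_{i-1}.$$
The clauses and $G_0$ have rank zero, and $T_i,F_i,G_i$ have rank $i$. A fact of rank $i$ does not depend on $x_1,\dots,x_i$. The following rules are sound under every assignment:

- A literal implies each clause that contains it, and all clauses together imply $G_0$.
- $G_{i-1}$ and $x_i$ imply $T_i$. Likewise, $G_{i-1}$ and $\neg x_i$ imply $F_i$.
- If $Q_i=\exists$, each of $T_i,F_i$ implies $G_i$. If $Q_i=\forall$, they imply it together.

**The contract.** The application ledger consists of disjoint unit grants, called *locks*. There is a worker lock $w$, a lock $k_p$ for each nonliteral fact $p$, a lock $k_i$ for each variable, and locks $k_A,k_B,k_C$. Let $K_i$ contain $w$ and the locks of all facts of rank below $i$.

The user ledger also has unit grants. It begins with a grant $z_{i,k}$ for each $i$ and each $k\in K_i$, followed by the literals. Next come the other facts, with premises before conclusions and each $p$ immediately preceded by a *draft* $p'$. It ends with $h_1,h_2,h_3$.

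Write $(k;\rho)$ for a single-effect call that matches lock $k$ and has user route $\rho$, taken in ledger order.

| Call | Lock and route |
|---|---|
| Derive, for a rule $p_1,\dots,p_r\Rightarrow p$ | $(w;\ p_1,\dots,p_r,p')$ |
| Store, for a nonliteral fact $p$ | $(k_p;\ p',p)$ |
| Park, for $k\in K_i$ | $(k;\ z_{i,k})$ |
| Set, for a literal $\ell$ of $x_i$ | $(k_i;\ (z_{i,k})_{k\in K_i},\ell)$ |
| Finish | $(w;\ G_n,h_1,h_2)$ |
| A, B, C | $(k_A;h_1)$, $(k_B;h_2,h_3)$, $(k_C;h_2)$ |

A call is *complete* if it is charged to the last grant of its route. For each user grant other than the $h_j$, all calls that have it in a nonfinal position use the same lock. A call that passes such a grant therefore finds it held by a complete call.

**Only true facts are derived.** Let $\sigma$ be the assignment that starts at zero and is updated by each complete Set. We claim that every fact or draft held by a complete call is true under $\sigma$.

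Refunds and incomplete calls preserve the claim. Complete Derive and Store calls preserve it because the rules are sound. When a Set for $x_i$ completes, no earlier Set for $x_i$ is outstanding, and Park calls hold every lock in $K_i$. So no other complete call holds a draft, a fact of rank below $i$, or a literal of $x_i$. The remaining facts do not depend on $x_i$, which proves the claim. In particular, Finish can pass $G_n$ only if the formula is true.

**True facts can be derived.** Suppose the outstanding calls are complete and hold one literal of each of $x_{i+1},\dots,x_n$, some facts of rank above $i$, and nothing else. We show by induction that, if these literals make $G_i$ true, the client can add a complete Store of $G_i$ with no other net change.

A rule is applied by issuing Derive and Store and then refunding Derive. For $i=0$, derive the clauses and $G_0$, then refund the clauses. For $i>0$, park the locks in $K_i$, set a suitable value of $x_i$, and refund the Park calls. Obtain $G_{i-1}$ by induction, derive $T_i$ or $F_i$, and refund $G_{i-1}$ and the literal. If $Q_i=\forall$, repeat with the other value. Finally derive $G_i$ and refund its premises.

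**The revision.** Raise the quota of $h_1$ to two. If the formula is false, only A reaches $h_1$, and every admitted client receives identical charges under both contracts. If it is true, derive $G_n$, issue A, Finish and B, refund Finish, and issue C. The old user ledger charges these calls to $h_1,h_2,h_3,h_2$. The new one charges $h_1,h_1,h_2$ and rejects C. Thus the revision preserves clients exactly when the formula is false.

**Length.** Take only universal quantifiers and no clauses, so that $g=O(n^2)$. Fix a lost client, and reinterpret $G_0$ as true exactly on the values that $\sigma$ takes during this client. Define the higher facts from it as before. Every rule is still sound under every value of $\sigma$, so the claim above still holds. A lost client makes Finish pass $G_n$. Hence $\sigma$ takes all $2^n$ values. ∎

## 5 Checking a Revision at Every Budget

Without refunds, the quota rule of [1] holds whatever the other quotas are. We now ask for much less: that one revision preserve clients for all values of one configuration constant.

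A *template* is a contract whose finite quotas have the form $\alpha N+\beta$ with $\alpha,\beta\in\mathbb N$. Its grant sets, order and declared calls do not depend on the *budget* $N$. The *preserving set* of a revision between templates is
$$\{N\in\mathbb N: P(N)\preceq P'(N)\}.$$
A template is *simple* if it has one ledger, every quota is $1$ or $N$, and every call has at most three effects. A set of numbers is in NSPACE($n$) if a nondeterministic machine recognizes its binary encodings in linear space.

**Theorem 5.1 (Preserving sets).** *For $Z\subseteq\mathbb N$, the following are equivalent.*

1. *$Z$ is in NSPACE($n$).*
2. *$Z$ is the preserving set of a revision between templates.*
3. *$Z$ is the preserving set of a revision that raises one quota of a simple template from one to two.*
4. *$Z$ is the preserving set of a revision that doubles every quota of a simple template.*

Both (3) and (4) imply (2). For fixed templates, the search in Theorem 4.1 stores a constant number of integers of $O(\log(N+2))$ bits. The budgets that lose a client therefore form a set in NSPACE($n$). This class is closed under complement [16, 17], so (2) implies (1).

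For the converse, let $W=\mathbb N\setminus Z$, which is also in NSPACE($n$). Sections 5.1–5.5 construct, effectively from a machine for $W$, one simple template in which both revisions lose a client exactly when $N\in W$.

### 5.1 Register Programs

Put $M=N+1$ and $[x]=\max(0,\min(M,x))$. A *register program* has finitely many registers with values in $\{0,\dots,M\}$. Its control is a finite directed graph with an initial location $s_0$ and a final location $f$. Each edge carries an assignment
$$v:=[u+\delta],\qquad u\ne v,\qquad \delta\in\{-M,-1,0,1,M-1,M\}.$$
Some edges are *strict*, and can be taken only if the assigned value is $M$.

**Lemma 5.2 (Linear space by registers).** *From a machine for $W$ one can construct a register program such that, for every $N$ and every initial valuation, $f$ is reachable from $s_0$ exactly when $N\in W$.*

*Proof.* A machine can count a unary input in binary, so $\{1^N:N\in W\}$ is in nondeterministic logarithmic space. Every language in that class is, effectively, accepted by a nondeterministic two-way multihead finite automaton with endmarkers [18]. Its heads have positions in $\{0,\dots,M\}$.

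Represent each head by registers $x$ and $\bar x=M-x$, and add a scratch register $y$. Initialize them by $x:=[y-M]$ and $\bar x:=[y+M]$. Move a head by adding $\pm1$ to $x$ and $\mp1$ to $\bar x$, each through $y$.

The strict assignments $y:=[x]$ and $y:=[x+M-1]$ test $x=M$ and $x\ge1$. A head reads the left marker when $\bar x=M$, the right marker when $x=M$, and a letter when $x,\bar x\ge1$. ∎

### 5.2 From a Program to a Ledger

**Cells.** A *cell* $c$ of size $\kappa_c$ is a pair of grants $a_c,b_c$, each with quota $\kappa_c$. There are three kinds:

- Each register is a cell of size $M$.
- Each edge $e$ with offset $\delta$ has a *gate* $\gamma_e$, a cell of size $M+\delta$.
- Each location and each edge is a *node*, a cell of size one.

Registers and gates are *data cells*. Nodes record the control state. A gate lets a single control step authorize a copy of about $N$ units.

**Other grants.** Each data cell $r$ has an *output* $o_r$, with quota $M$ for a register and $2M$ for a gate. It also has a *meter* $m_r$ and a *detector* $d_r$, each with quota $4M$. One further meter $m_*$ and detector $d_*$ have quota $2M$.

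There are two unit locks $\lambda_1,\lambda_2$ and a grant $\omega$ with quota $\sum_c\kappa_c$. Finally, the grants $h_1,h_2,h_3$ have quotas $1,1,2$.

**Order.** The ledger lists the following groups in turn: all $a_c$; gate outputs; register outputs; gate detectors; the other detectors; the $b_c$ of data cells; the $b_c$ of nodes; meters and locks; and $h_1,h_2,h_3,\omega$. Every route in Table 2 respects this order, and the routes within a call are disjoint.

**Table 2.** Declared calls. Here $r$ is a data cell and $t$ is a node. The edge $e$ goes from $s$ to $s'$, carries $v:=[u+\delta]$, and has gate $\gamma=\gamma_e$. The parenthesized grant is present only if $e$ is strict.

| Call | Effects |
|---|---|
| $\mathsf{Save}_r$ | $\langle a_r\rangle,\ \langle b_r,\omega\rangle,\ \langle m_r\rangle$ |
| $\mathsf{Emit}_r$ | $\langle b_r\rangle,\ \langle a_r,o_r\rangle,\ \langle m_r\rangle$ |
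| $\mathsf{Pad}_r$ | $\langle d_r\rangle,\ \langle m_r\rangle$ |
| $\mathsf{Copy}_e$ | $\langle o_\gamma,o_u,b_v\rangle,\ \langle m_*\rangle$ |
| $\mathsf{Pad}_*$ | $\langle d_*\rangle,\ \langle m_*\rangle$ |
| $\mathsf{Save}_t$ | $\langle a_t\rangle,\ \langle b_t,\omega\rangle,\ \langle\lambda_1\rangle$ |
| $\mathsf{Start}$ | $\langle\text{all gate detectors},\ b_{s_0}\rangle,\ \langle\lambda_2\rangle$ |
| $\mathsf{Open}_e$ | $\langle b_s\rangle,\ \langle a_s,d_*,b_e\rangle,\ \langle\lambda_2\rangle$ |
| $\mathsf{Seed}_e$ | $\langle b_e\rangle,\ \langle a_e,b_\gamma\rangle,\ \langle\lambda_2\rangle$ |
| $\mathsf{Close}_e$ | $\langle b_e\rangle,\ \langle a_e,d_\gamma,d_v,(b_v),b_{s'}\rangle,\ \langle\lambda_2\rangle$ |
| $\mathsf{Finish}$ | $\langle b_f\rangle,\ \langle a_f,h_1,h_2\rangle,\ \langle\lambda_2\rangle$ |
| A | $\langle h_1\rangle$ |
| B | $\langle h_2,h_3\rangle$ |
| C | $\langle h_2\rangle$ |

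Calls that use $\lambda_2$ are *steps*. Calls other than A, B and C are *program calls*. Every call charged to $\omega$ also holds a unit of some $a_c$, so $\omega$ never causes a rejection.

All quotas have the form $\alpha N+\beta$ with $\alpha,\beta\in\mathbb N$. Splitting turns the ledger into a simple template without changing its clients, and it commutes with both revisions. We work with the unsplit ledger.

### 5.3 What Every Admitted Client Satisfies

A call is an *own call* of cell $c$ if one of its routes starts at $a_c$. Another of its routes then starts at $b_c$, and one of the two has length one. So an outstanding own call holds a unit of $a_c$, of $b_c$, or of both.

Let $X_c$ count the outstanding own calls that hold $a_c$ but not $b_c$. Let $Y_c$ count those that hold $b_c$ but not $a_c$. For a data cell, $Y_c$ is also the number of Emit calls holding $o_c$.

No other call can hold $a_c$. Any other call charged to $b_c$ is a *deposit* in $c$, and $I_c$ counts the outstanding deposits. The *level* of the cell is
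$$\mu_c=\max(X_c,\ I_c+Y_c)\le\kappa_c .$$

**Lemma 5.3 (Conservation).** *Only a deposit in $c$ can increase $\mu_c$. If an own call passes $a_c$, then $X_c>0$ just before it.*

*Proof.* Calls that hold both grants cancel in the difference
$$\operatorname{load}(b_c)-\operatorname{load}(a_c)=I_c+Y_c-X_c .$$
An own call increases $X_c$ only if $b_c$ is full and $a_c$ is not. The two quotas are equal, so $X_c<I_c+Y_c$ beforehand. Symmetrically, an own call passes $a_c$ and increases $Y_c$ only if $I_c+Y_c<X_c$ beforehand. Neither raises the maximum, and refunds only lower the counts. ∎

Call a node *live* if its level is one.

**Lemma 5.4 (What a step observes).** *The following hold just before an admitted step.*

1. *If the step passes $a_t$, then $t$ is the only live node.*
2. *If it passes $d_r$, then no own call of the data cell $r$ is outstanding.*
3. *If it passes $d_*$, then no Copy is outstanding.*

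*Proof.* The lock $\lambda_2$ is free, so no other step is outstanding. Hence $I_{t'}=Y_{t'}=0$ for every node $t'$. The lock $\lambda_1$ allows $X_{t'}>0$ for at most one node. In case (1), that node is $t$ by Lemma 5.3.

Only Pad calls and steps can hold a detector. A passed detector is therefore filled by Pad calls. These also fill the corresponding meter, which proves (2) and (3). ∎

Let $J_v$ be the number of outstanding Copy calls that hold $b_v$.

**Lemma 5.5 (Gated copying).** *If $\mathsf{Copy}_e$ makes a deposit in $v$, then $\mu_\gamma>0$, and immediately afterward $J_v\le[\mu_u+\delta]$.*

*Proof.* The call passes $o_\gamma$ and $o_u$, so both are full. Copy calls therefore hold $2M-Y_\gamma$ units of $o_\gamma$ and $M-Y_u$ units of $o_u$. Each Copy holds one grant of its first route and one unit of $m_*$. Thus, after the call,
$$(2M-Y_\gamma)+(M-Y_u)+J_v\le2M .$$
Since $J_v\ge1$ and $Y_u\le M$, we get $Y_\gamma\ge1$. Since $Y_\gamma\le M+\delta$, we get $J_v\le Y_u+\delta\le\mu_u+\delta$. Finally, $J_v\le M$ because $b_v$ has quota $M$. ∎

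While a gate has positive level, the client can inflate the target register by depositing repeatedly. Close neutralizes this. It reaches the next location only when the target holds nothing but the current deposits and the gate is empty.

Call $(s,\nu)$ *reachable* if some program run, from $s_0$ and some initial valuation, reaches location $s$ with valuation $\nu$.

**Lemma 5.6 (Soundness).** *After every admitted client, the following hold.*

- *(a) If a location $s$ is live, then all gates have level zero, and some reachable $(s,\nu)$ has $\mu_x\le\nu(x)$ for every register $x$.*
- *(b) If an edge $e$ as in Table 2 is live, then all gates except $\gamma_e$ have level zero. Moreover, some reachable $(s,\nu)$ has $\mu_x\le\nu(x)$ for every register $x\ne v$, and $J_v\le[\nu(u)+\delta]$.*

*In particular, Finish can pass $a_f$ only if $N\in W$.*

*Proof.* Initially no node is live. An event that makes no deposit increases no level and no $J_v$, so it preserves (a) and (b). Every call makes at most one deposit. We check the possible deposits.

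First consider deposits in data cells, which make no node live.

- *$\mathsf{Seed}_e$ deposits in $\gamma_e$, or $\mathsf{Close}_e$ deposits in $v$.* By Lemma 5.4, only $e$ is live. Condition (b) restricts neither $\mu_{\gamma_e}$ nor $\mu_v$, and $J_v$ is unchanged.
- *$\mathsf{Copy}_e$ deposits in $v$.* By Lemma 5.5, $\gamma_e$ has positive level. By the induction hypothesis, no node other than $e$ is live. If $e$ is live, then $u\ne v$ gives $J_v\le[\mu_u+\delta]\le[\nu(u)+\delta]$, so (b) persists.

Deposits in nodes change no data level and no $J_v$. It suffices to establish the condition for the receiving node.

- *Start deposits in $s_0$.* It passed all gate detectors, so no gate has an outstanding own call. Only steps deposit in gates, and no other step is outstanding. All gates therefore have level zero. Take the current register levels as the initial valuation.
- *$\mathsf{Open}_e$ deposits in $e$.* It passed $a_s$, so (a) holds for $s$. It passed $d_*$, so $J_v=0$. This gives (b).
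- *$\mathsf{Close}_e$ deposits in $s'$.* It passed $a_e$, so (b) holds with some $\nu$. It passed $d_\gamma$ and $d_v$, and no other step is outstanding. Hence $\mu_\gamma=0$ and
$$\mu_v=\operatorname{load}(b_v)=J_v\le[\nu(u)+\delta].$$
If $e$ is strict, the call also passed $b_v$, so $J_v=M$ and the assigned value is $M$. In either case the program can take $e$ from $(s,\nu)$. The resulting valuation gives (a) for $s'$.

If Finish passes $a_f$, then $f$ is live by Lemma 5.4. Condition (a) and Lemma 5.2 give $N\in W$. ∎

### 5.4 A Client That Follows the Program

**Absorbing deposits.** Suppose the only outstanding own calls of a data cell $r$ are the $Y_r$ Emit calls holding $o_r$. Suppose also that no Copy holds $o_r$ and no $\mathsf{Pad}_r$ is outstanding. Put $\ell=I_r+Y_r$. The client can *absorb* the deposits as follows.

1. Issue $\kappa_r$ Save calls. The first $\kappa_r-\ell$ fill $b_r$, and the other $\ell$ pass it. Refund the first group and all deposits in $r$.
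2. Issue $\kappa_r-Y_r$ Emit calls. The first $\kappa_r-\ell$ fill $a_r$, and the rest reach $o_r$. Refund the first group and all $\mathsf{Save}_r$ calls.

The output has quota at least $\kappa_r$, and at most $2\kappa_r\le4M$ units of the meter are needed. All these calls are therefore admitted. Afterward, the only calls in the cell are $\ell$ Emit calls holding $o_r$.

**Moving control.** Suppose a step has just deposited in node $t$. The client *moves to $t$* by refunding the holder of $\lambda_1$, if any, issuing $\mathsf{Save}_t$, and then refunding the step. The new Save call passes $b_t$, so afterward $a_t$ is full and $b_t$ is empty.

A ledger state *represents* $(s,\nu)$ if its outstanding calls are exactly one $\mathsf{Save}_s$ that passed $b_s$ and, for each register $x$, $\nu(x)$ Emit calls holding $o_x$.

**Lemma 5.7 (Simulation).** *If $N\in W$, some admitted client reaches a state that represents $(f,\nu)$ for some $\nu$, without issuing A, B, C or Finish.*

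*Proof.* Fill all gate detectors with Pad calls, issue Start, move to $s_0$ and refund the Pad calls. This represents $s_0$ with the zero valuation. By Lemma 5.2, it remains to simulate one enabled edge $e$ from a represented $(s,\nu)$. Put $k=[\nu(u)+\delta]$.

1. Fill $d_*$ with Pad calls. Issue $\mathsf{Open}_e$, move to $e$ and refund the Pad calls.
2. Repeat $M+\delta$ times: issue $\mathsf{Seed}_e$ and absorb its deposit in $\gamma$. Now $Y_\gamma=M+\delta$.
3. Refund all $\mathsf{Emit}_v$ calls. If $k>0$, issue $(M-\delta)+(M-\nu(u))+k$ calls of $\mathsf{Copy}_e$. This number is at most $2M$. These calls fill $o_\gamma$, fill $o_u$, and make $k$ deposits in $v$.
4. Refund all $\mathsf{Emit}_\gamma$ calls and all Copy calls that are not deposits.
5. Fill $d_\gamma$ and $d_v$ with Pad calls and issue $\mathsf{Close}_e$. If $e$ is strict, then $k=M$ and $b_v$ is full. In either case the call deposits in $s'$.
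6. Move to $s'$, refund the Pad calls and absorb the deposits in $v$.

The resulting state represents the successor configuration. ∎

### 5.5 From Acceptance to a Lost Client

We now finish the proof of Theorem 5.1. For $N\in W$, extend the client of Lemma 5.7 by
$$\text{A},\quad \mathsf{Finish},\quad \text{B},\quad \text{B},\quad \text{refund }\mathsf{Finish},\quad \text{C}. \tag{$*$}$$
The old ledger admits it, charging these five calls to $h_1,h_2,h_3,h_3,h_2$.

**Raising $h_1$ from one to two.** Let $N\in W$. The charges before $(*)$ are unchanged. Finish now stops at $h_1$, the first B takes $h_2$, and C is rejected.

Let $N\notin W$. By Lemma 5.6, only A reaches $h_1$ in a client of the old ledger. Its route has no other grant, so the extra unit is never used and all charges coincide. This proves (3).

**Doubling every quota.** Fix any client of the old ledger. We claim that the doubled ledger charges every effect of a program call to the first grant of its route. It suffices to show that the number of outstanding program effects whose routes start at a grant never exceeds twice its old quota.

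- Routes that start at $a_c$ or $b_c$ belong to own calls of $c$, one of each per call. In the old ledger each own call holds $a_c$ or $b_c$, so there are at most $2\kappa_c$ of them.
- Routes that start at a gate output belong to Copy calls, of which there are at most $2M$.
- Routes that start at a detector belong to Pad calls, bounded by its quota, and to at most one Start.
- Routes that start at a meter or lock have length one, so the old quota bounds their number.

No program route starts anywhere else. This proves the claim, and so Finish never reaches $h_1$ or $h_2$ in the doubled ledger.

If $N\in W$, the two B calls in $(*)$ now fill $h_2$, and C is rejected. If $N\notin W$, only A, B and C reach $h_1,h_2,h_3$ in either ledger. On these calls the three grants have sets $\{A\}$, $\{B,C\}$ and $\{B\}$. Doubling them one at a time preserves clients by Proposition 3.1. This proves (4) and completes the proof of Theorem 5.1. ∎

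**Two ledgers and two effects.** The meters and locks can instead be placed in the application ledger. Delete each call's meter or lock effect, and let that grant match another effect of the same call. One unlimited application grant matches all remaining effects. The charges to finite grants are unchanged. The characterization therefore also holds for two-ledger contracts with at most two effects per call.

### 5.6 Consequences for Certificates

**Corollary 5.8 (Undecidability).** *For simple templates, deciding whether a revision preserves clients at every budget is $\Pi^0_1$-complete. This holds both for raising one quota from one to two and for doubling all quotas. Hence no sound certificate system with computable checking certifies all such preserving revisions. Nor does any computable function of the revision bound the least budget that loses a client.*

*Proof.* Each budget can be checked by Theorem 4.1, which gives membership. Given a Turing machine, let $W$ contain the $N$ for which it halts on empty input within $\log_2(N+1)$ steps. A linear-space machine for $W$ can be computed from it. The constructed revisions preserve clients at every budget exactly when the given machine never halts. A sound and complete certificate system would make this property recursively enumerable, and a computable bound would make it decidable. ∎

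The primes are recognizable in linear space, which gives the example in the introduction. The next result shows that refunds are responsible for this behavior.

**Proposition 5.9 (No refunds).** *If clients are restricted to be refund-free, the preserving set of every revision between templates is effectively ultimately periodic.*

*Proof.* Cut a lost client at the first call that the new contract rejects. Mark that call, and every call that makes some old or new grant full. Loads never decrease, so $g$ grants in total give at most $g+1$ marked calls.

Between marked calls, the set of full grants is constant. Each declared call then has fixed charges, and only the number of its occurrences matters. There are finitely many choices for the marked calls, their charges and the successive sets of full grants. For each choice, a lost client exists exactly when a system of linear constraints on $N$ and the occurrence counts has a solution in $\mathbb N$.

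The preserving set is therefore definable in Presburger arithmetic. Such subsets of $\mathbb N$ are effectively ultimately periodic [19]. ∎

## 6 Related Work

**Consumable authority and policy revision.** The contract model and the notion of client preservation come from Shivakumar, Priya and Gao [1]. Their theorem assumes serialized calls and permanent charges, and our results are consistent with it. Barth and Mitchell [2] showed that widening a license can lose a sequence, and proved an obstruction for online allocation. Quota increases escape that obstruction when charges are permanent. Proposition 3.3 shows that a similar obstruction reaches them once refunds are allowed.

**Anomalies of added capacity.** Extra capacity is known to hurt in paging [3, 4], scheduling [6] and queueing systems [7, 8]. The example in the introduction is an anomaly of this familiar kind. These works exhibit or bound such anomalies. We study the problem of recognizing them, and determine exactly at which budgets they can occur.

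**Undecidability in protection and verification.** Harrison, Ruzzo and Ullman [9] proved safety undecidable for protection systems with conditional commands that create subjects and objects. Apt and Kozen [10] proved undecidability for parameterized families of finite-state programs, and Mayr [11] for several problems about lossy counter machines. Those models come with a programmable control, which a ledger lacks. We borrow from the counter-machine literature the use of complementary counters, and the idea that a lossy run is dominated by an exact one.

**Proof techniques.** Forcing inner results to be erased before an outer variable changes follows the pebbling reduction of Gilbert, Lengauer and Tarjan [12]. Recovering a set system from its coverage function by Möbius inversion is standard [13].

## 7 Discussion and Conclusion

With refunds, a quota increase is no longer an easy special case of policy revision. It attains the complexity of the general problem at fixed quotas, and it realizes every possible dependence on a shared budget. A designer still has reliable options. New capacity can be appended as a last grant, disjoint grants can be swapped, and Proposition 3.1 covers ledgers with one level of overflow.

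The results are worst-case statements about constructed policies, and the proofs have not been mechanized. They assume that other calls can occur between a call and its refund. Undecidability also uses several grants that share the budget $N$, together with three effects per call in one ledger or two effects per call in two ledgers. For single-effect calls we prove PSPACE-hardness, but leave open whether preservation at every budget is decidable.
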